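# A short proof of the competitive ratio bound for online energy efficient packet scheduling with a common deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known number $P$ of equal-size packets arrive at arbitrary times and must be sent by a common deadline using as little energy as possible. Deshmukh and Vaze showed that dividing the remaining time equally among the remaining packets is $(1+\log P)$-competitive. Their theorem is proved here in a few lines from Jensen's inequality, without using the structure of the optimal schedule, a reduction to worst case inputs, or induction. For the Shannon energy function, the same argument combined with Carleman's inequality improves the bound to $e$, the best constant for this algorithm over all packet numbers and sizes. Under their assumption on the expected harvested energy, both bounds extend to the energy harvesting model, multiplied by the constant in that assumption.

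## I. Introduction

Sending a packet more slowly saves energy, so a transmitter with a deadline has to decide how to share the available time among its packets. For a common deadline $T$ and arrival times known in advance, the optimal schedule was found by Uysal-Biyikoglu, Prabhakar and El Gamal [2]. The corresponding problem for processors, with individual deadlines, is known as speed scaling [3], [4].

Deshmukh and Vaze [1] studied the online version, in which the number of packets $P$ is known but their arrival times are not. Their main result [1, Theorem 2] is that a natural algorithm, called $\mathsf{ON}$, has competitive ratio at most $1+\log P$. Their proof starts from the offline algorithm of [2] and the monotonicity of its transmission times. Three lemmas and an auxiliary theorem reduce the problem to non-increasing inter-arrival times and determine both schedules on such inputs. An induction on $P$ then gives the bound.

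In this paper, we replace these steps by one observation: *the $k$-th packet from the end costs $\mathsf{ON}$ at most a $1/k$ fraction of the total energy of any feasible schedule.* Summing over $k$ proves the theorem. The proof is in Section III-C, and needs only that the energy function is non-negative, non-increasing and convex.

The ingredients are familiar. Bounding the optimal energy by the work that must be done inside an interval goes back to Yao, Demers and Shenker [3]. Jensen's inequality, applied to all the packets, also produces the harmonic increment in the induction step of [1]. The simplification is to apply it directly to a suffix of the original input, namely the one that determines the current transmission time of $\mathsf{ON}$.

The remaining results are not needed for that proof. It is asked in [1] whether the ratio of $\mathsf{ON}$ is bounded by a constant. Saurav and Vaze [5, Section I-A] report that a $3$-competitive policy is known for equal-size packets with a common deadline and the Shannon energy function. We have not seen that proof, and claim no priority for a constant bound as such. For this energy function, we show that the supremum over packet sizes of the ratio of $\mathsf{ON}$ equals the best constant in the $P$-term Carleman inequality [6], which is below $e$ and tends to $e$. The related inequality of Hardy was used for speed scaling by Bansal, Kimbrel and Pruhs [4]. Finally, we recover the energy harvesting theorem of [1] under the assumption made there.

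## II. Model

We use the model of [1]. There are $P\ge1$ packets of $B>0$ bits each, indexed $0,\dots,P-1$, with arrival times
$$0=r_0\le r_1\le\dots\le r_{P-1}<T.$$
Put $r_P=T$. The input is described by the inter-arrival sequence $A=(a_1,\dots,a_P)$, where $a_i=r_i-r_{i-1}$. An online algorithm knows $P$, $B$ and $T$, and learns $r_i$ at time $r_i$. All logarithms are natural.

The least energy that sends one packet in time $t>0$, attained at constant power, is given by the Shannon energy function
$$f(t)=t\,(2^{B/t}-1)=\sum_{n\ge1}\frac{b^n}{n!}\,t^{1-n},\qquad b=B\log 2. \tag{1}$$
Each term of the series is positive, non-increasing and convex in $t$, and hence so is $f$.

**Definition 1.** A schedule is *feasible* if it sends one packet at a time and sends packet $i$ within $[r_i,T]$. If its transmission times are $t_0,\dots,t_{P-1}$, its energy is $\sum_i f(t_i)$.

**Definition 2.** Let $E_{\mathrm{ALG}}(A)$ be the energy used by an algorithm $\mathrm{ALG}$ on input $A$, and let $E_{\mathsf{OPT}}(A)$ be the least energy of a feasible schedule. For given $P,B,T$, the *competitive ratio* of $\mathrm{ALG}$ is
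$$\mu_{\mathrm{ALG}}=\sup_A\frac{E_{\mathrm{ALG}}(A)}{E_{\mathsf{OPT}}(A)}.$$

## III. No Energy Harvesting

### A. Optimal Offline Algorithm

Let $d_0,\dots,d_{P-1}$ be the transmission times of an optimal schedule $\mathsf{OPT}$. We use only its feasibility. Packets $\ell,\dots,P-1$ are all sent within $[r_\ell,T]$, so
$$d_\ell+\dots+d_{P-1}\le T-r_\ell,\qquad 0\le\ell\le P-1. \tag{2}$$

### B. Online Algorithm $\mathsf{ON}$

The algorithm of [1] starts each packet as soon as it has arrived and its predecessor is finished, and gives it an equal share of the remaining time. Its start times $s_i$ and transmission times $t_i$ are
$$s_0=0,\qquad t_i=\frac{T-s_i}{P-i},\qquad s_{i+1}=\max\{r_{i+1},\,s_i+t_i\}.$$
For $i\ge1$ we have $T-s_{i-1}-t_{i-1}=(P-i)\,t_{i-1}$, so $t_i=\min\{\frac{T-r_i}{P-i},\,t_{i-1}\}$. That is,
$$t_i=\min_{0\le\ell\le i}\frac{T-r_\ell}{P-\ell}, \tag{3}$$
which is the form in which [1] analyzes the algorithm. Every $t_i$ is positive and the last packet finishes at time $T$, so the schedule is feasible.

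### C. Competitive Ratio Analysis of $\mathsf{ON}$

Write $H_P=1+\frac12+\dots+\frac1P$.

**Theorem 1** (Deshmukh and Vaze [1]). *Let $f$ be the function (1), or any other non-negative, non-increasing convex function on $(0,\infty)$. For every input $A$,*
$$E_{\mathsf{ON}}(A)\le H_P\,E_{\mathsf{OPT}}(A)\le(1+\log P)\,E_{\mathsf{OPT}}(A).$$

*Proof.* Fix $i$, and let $\ell\le i$ attain the minimum in (3). By (2),
$$t_i\ \ge\ \frac{d_\ell+\dots+d_{P-1}}{P-\ell}. \tag{4}$$
Since $f$ is non-increasing, convex and non-negative,
$$f(t_i)\ \le\ \frac{f(d_\ell)+\dots+f(d_{P-1})}{P-\ell}\ \le\ \frac{E_{\mathsf{OPT}}(A)}{P-i}.$$
Sum over $i=0,\dots,P-1$, and use $H_P\le1+\int_1^P dx/x=1+\log P$. ∎

**Remark 1.** For this class of functions, $H_P$ cannot be improved. Take $f(t)=\max\{1-t,0\}$, $r_i=i$ for $i<P$, and $T=P-\frac12$. Then (3) gives $f(t_i)=\frac1{2(P-i)}$, so $\mathsf{ON}$ spends $H_P/2$. Sending packet $i$ during $[r_i,r_{i+1}]$ costs $1/2$ in total.

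### D. Competitive Ratio Computation

The function (1) is log-convex, and this lets us extract more from (4). Define
$$C_P=\sup_{y_1,\dots,y_P>0}\ \frac{\sum_{k=1}^P(y_1\cdots y_k)^{1/k}}{\sum_{k=1}^P y_k}.$$
The following lemma is Carleman's inequality [6]. We include Pólya's proof (see [7, Section 9.12]).

**Lemma 1.** *$C_P<e$ for every $P$, and $C_P\to e$ as $P\to\infty$.*

*Proof.* Let $w_j=(j+1)^j/j^{j-1}$, so that $w_1\cdots w_k=(k+1)^k$ and $w_j/j=(1+1/j)^j$. Applying the AM–GM inequality to $w_1y_1,\dots,w_ky_k$ gives
$$\sum_{k=1}^P(y_1\cdots y_k)^{1/k}\le\sum_{k=1}^P\frac1{k(k+1)}\sum_{j=1}^k w_jy_j\le\sum_{j=1}^P\frac{w_j}{j}\,y_j\le\Big(1+\frac1P\Big)^P\sum_{j=1}^Py_j.$$
Hence $C_P<e$. For $y_j=1/j$, Stirling's formula gives $(y_1\cdots y_k)^{1/k}\sim e/k$. Since $\sum 1/k$ diverges, the corresponding quotient tends to $e$. ∎

**Theorem 2.** *Let $f$ be the function (1). For all $P,B,T$,*
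$$\mu_{\mathsf{ON}}\le C_P<e.$$
*For fixed $P$ and $T$, $\mu_{\mathsf{ON}}\to C_P$ as $B\to\infty$. Consequently, $e$ is the smallest upper bound on $\mu_{\mathsf{ON}}$ that holds for all $P,B,T$.*

*Proof.* **Upper bound.** Each term of the series (1) is log-convex, so $f$ is log-convex by Hölder's inequality. Let $u_1\le\dots\le u_P$ be the times $d_j$ in sorted order. By (4), $t_{P-k}$ is at least the mean of some $k$ or more of these times, and therefore at least the mean of the $k$ smallest. Thus
$$f(t_{P-k})\le f\Big(\frac{u_1+\dots+u_k}{k}\Big)\le\big(f(u_1)\cdots f(u_k)\big)^{1/k}.$$
Summing over $k=1,\dots,P$ gives $E_{\mathsf{ON}}(A)\le C_P\,E_{\mathsf{OPT}}(A)$.

**Lower bound.** Fix $y_1,\dots,y_P>0$ and put $z_j=\log y_j$. The quotient defining $C_P$ is invariant under scaling, so we may assume $\sum_jz_j=0$. Let $\tau=T/P$, and define
$$\phi(z)=\tau\Big(1-\frac{\tau z}{b}\Big),\qquad a_{P+1-j}=\phi(z_j)\quad(1\le j\le P).$$
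The $a_i$ sum to $T$ and are positive for large $B$, so they form an input $A$.

Sending packet $i$ during $[r_i,r_{i+1}]$ is feasible, so $E_{\mathsf{OPT}}(A)\le\sum_jf(\phi(z_j))$. Since $\phi$ is affine, (3) gives
$$t_{P-k}\le\frac{a_{P-k+1}+\dots+a_P}{k}=\phi(\bar z_k),\qquad \bar z_k=\frac{z_1+\dots+z_k}{k}.$$
For fixed $z$ and $B\to\infty$, we have $\phi(z)\to\tau$ and $b/\phi(z)=b/\tau+z+O(1/b)$. As $f(t)=t(e^{b/t}-1)$, it follows that $f(\phi(z))/f(\tau)\to e^z$. Therefore
$$\mu_{\mathsf{ON}}\ \ge\ \frac{\sum_kf(\phi(\bar z_k))}{\sum_jf(\phi(z_j))}\ \longrightarrow\ \frac{\sum_k(y_1\cdots y_k)^{1/k}}{\sum_jy_j}.$$
Taking the supremum over $y$ gives $\liminf_{B\to\infty}\mu_{\mathsf{ON}}\ge C_P$. The assertions about $e$ follow from Lemma 1. ∎

*Discussion:* Both upper bounds come from (4), which says that each transmission time of $\mathsf{ON}$ is at least an average of offline transmission times. Convexity bounds the energy of that packet by an arithmetic mean of offline energies, and gives $H_P$. Log-convexity bounds it by a geometric mean, and gives $C_P$.

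## IV. Grid + Energy Harvesting

Suppose now that the transmitter also has a battery charged by a random energy harvesting (EH) source, and pays only for grid energy. The energy function is (1). Let $S$ be the total harvested energy made available during $[0,T]$.

The algorithm $\text{EH-}\mathsf{ON}$ of [1] keeps the power profile of $\mathsf{ON}$, and draws on the grid only when the battery is empty. For a fixed input $A$, let $G_{\mathsf{ON}}$ be its grid energy, and let $G_{\mathsf{OPT}}$ be that of an optimal offline schedule.

**Assumption 1.** For some constant $m>1$, the input $A$ satisfies $\mathbb E\{S\}\le\frac{m-1}{m}\,E_{\mathsf{OPT}}(A)$.

This is the condition in Assumption 1 of [1], where $\mathbb E\{S\}$ is written $2\eta$.

**Theorem 3.** *Under Assumption 1,*
$$\mathbb E\{G_{\mathsf{ON}}\}\le m\,\min\{1+\log P,\ e\}\ \mathbb E\{G_{\mathsf{OPT}}\}.$$

*Proof.* Every feasible schedule uses at least $E_{\mathsf{OPT}}(A)$ energy, of which at most $S$ is harvested. Hence
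$$\mathbb E\{G_{\mathsf{OPT}}\}\ge E_{\mathsf{OPT}}(A)-\mathbb E\{S\}\ge E_{\mathsf{OPT}}(A)/m.$$
In every realization, $G_{\mathsf{ON}}\le E_{\mathsf{ON}}(A)$. Now apply Theorems 1 and 2. ∎

*Discussion:* This contains the bound $m(1+\log P)$ of [1, Theorem 3]. The proof does not need the energy arrivals to be identically distributed over time.

## V. Conclusions

The $1+\log P$ bound of Deshmukh and Vaze follows by comparing each packet of $\mathsf{ON}$ with one suffix of a feasible schedule. For the Shannon energy function, the same comparison shows that the worst ratio of $\mathsf{ON}$ over all packet numbers and sizes has supremum $e$. The lower bounds here concern $\mathsf{ON}$ only, and we have not determined whether another online algorithm achieves a smaller constant.
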